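# Can One Policy Ask Both One and $k$? The Width Needed for Top-$k$ Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ Learning-to-Defer trains one scoring policy and reuses it at every budget $k$. We ask how much capacity this reuse requires, measured by the *width* of the policy: the number of features entering its linear output layer. For every $\varepsilon>0$, we construct problems with $2k$ entities on which width $2$ is optimal for Top-1 deferral and a constant width is optimal for Top-$k$ deferral, yet a policy that is optimal for both needs width greater than $k^{1-\varepsilon}$. Width $2k$ always suffices. We also determine the trade-off below this threshold. On all but a vanishing fraction of queries, a policy of width $d$ either ranks the best expert below position $k^{1-\varepsilon}/d$ or incurs Top-$k$ excess cost above $k^{1-\varepsilon}/d$. Both alternatives are tight up to a factor $O(k^\varepsilon)$. The lower bound allows arbitrary feature maps and training objectives. Consequently, no $k$-independent surrogate admits a consistency bound without a minimizability gap, even when the hypothesis class contains a Bayes-optimal policy for each budget under consideration.

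## 1 Introduction

A Learning-to-Defer (L2D) system decides who should answer each query. Montreuil et al. (2025) extend this decision from one expert to a committee: a policy scores the available entities, and the $k$ highest-scoring ones are consulted. Their surrogate does not involve $k$, so the budget can be chosen after training. This works because the optimal committees are nested. Sorting the entities by expected cost solves every budget at once.

A neural policy, however, obtains its scores by applying a linear layer to $d$ learned features. However expressive the features are, all score vectors lie in one subspace of dimension $d$. Suppose that a narrow network solves Top-1 deferral and another solves Top-$k$ deferral. Does a moderately wider network solve both? Placing the two networks side by side is not enough, since their outputs must be merged into one ordering.

We show that merging them can cost almost as much as solving an arbitrary deferral problem. Our contributions are: (**i**) We prove a **nearly linear width lower bound** for serving two budgets that each require only constant width. (**ii**) We give **matching constructions**, which determine the trade-off between width and error up to a factor $O(k^\varepsilon)$. (**iii**) We show that the **surrogate minimizability gap cannot be removed** from the Top-$k$ consistency bound by any choice of $k$-independent loss. (**iv**) We extend the lower bound to the **adaptive Top-$k(x)$ rule**.

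## 2 Related Work

**Learning-to-Defer.** Consistent surrogates are known for one-stage deferral (Mozannar and Sontag, 2020) and two-stage deferral (Mao et al., 2023). The Top-$k$ framework of Montreuil et al. (2025) builds on $\mathcal H$-consistency bounds (Awasthi et al., 2022) and their extension to top-$k$ classification (Cortes et al., 2024). These bounds account for limited capacity through minimizability gaps. They do not quantify the capacity needed to share a policy between budgets.

**Dimension of Scoring Models.** The least rank compatible with prescribed orderings is the *monotone rank*. Lienkaemper (2023) bounds it below by the sign-ranks of associated threshold and comparison matrices. In retrieval, dimension lower bounds come from realizing many subsets with a margin (Weller et al., 2025; Bangachev et al., 2026), realizing all permutations (Rozonoyer et al., 2026), or realizing a relevance matrix of high sign-rank (Agarwal et al., 2026). Other bounds require numerical approximation of given scores (Jayaram et al., 2026).

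**Techniques.** Our proof follows the plan of Forster (2002): normalize an unknown representation, then bound its correlation with a random pattern. The normalization we use is due to Cohen et al. (2015). Hatami et al. (2020) showed that constant sign-rank is compatible with very small margins, and Beigel (1994) used chains of inequalities to force large weights in polynomial threshold functions. Our upper bounds adapt the polynomial construction of Alon et al. (1985) and the use of low-crossing orderings by Alon et al. (2016).

**Gap.** Our problems have three cost levels, the lowest of which contains a single entity. Both threshold matrices have constant sign-rank, only polynomially many cost vectors occur, and no margin or numerical accuracy is required. To our knowledge, no polynomial width lower bound was known under these conditions.

## 3 Preliminaries

**Top-$k$ Deferral.** Let $\mathcal A=\{1,\dots,N\}$ be a set of fixed entities, and let $\overline\mu_j(x)\in[0,1]$ be the expected cost of entity $j$ on input $x$. Any such costs arise in the two-stage regime: take regression target $0$, absolute error and no consultation fees, and let entity $j$ predict $\overline\mu_j(x)$.

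A policy is a measurable map $\pi:\mathcal X\times\mathcal A\to\mathbb R$. It orders the entities by decreasing score, with ties broken by index, and $\Pi_k(x)$ denotes the first $k$. Its conditional excess cost and excess risk are
$$
\Delta_k(\pi,x)=\sum_{j\in\Pi_k(x)}\overline\mu_j(x)-\min_{|S|=k}\sum_{j\in S}\overline\mu_j(x),
\qquad
\mathcal R_k(\pi)=\mathbb E\,\Delta_k(\pi,X).
$$
The policy is *optimal at budget $k$* if $\mathcal R_k(\pi)=0$. We write $\operatorname{pos}(\pi,x)$ for the first position in its ordering that holds an entity of minimum cost.

**Definition 3.1 (Width).** A policy has width at most $d$ if its score vectors $\pi(x,\cdot)$ all lie in one subspace of $\mathbb R^N$ of dimension at most $d$. The class of these policies is $\mathcal H_d$.

Equivalently, $\pi(x,j)=\langle\phi(x),v_j\rangle$ for vectors $v_j\in\mathbb R^d$ and an unrestricted feature map $\phi$. Output biases add at most one dimension. So does removing ties.

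**Consistency.** For their surrogate $\Phi$ and fixed predictors, the guarantee of Montreuil et al. (2025) has the form
$$
\mathcal R_k(\pi)\le G_k\big(\mathcal E_\Phi(\pi)-\mathcal E_\Phi^*(\mathcal H)+\mathcal U_\Phi(\mathcal H)\big),
\tag{1}
$$
where $G_k$ is continuous and $G_k(0)=0$. Here $\mathcal E_\Phi$ is the surrogate risk and $\mathcal E_\Phi^*(\mathcal H)$ is its infimum over $\mathcal H$. The minimizability gap $\mathcal U_\Phi(\mathcal H)$ is the amount by which this infimum exceeds the expected pointwise infimum.

## 4 Sharing a Policy Between Budgets

### 4.1 From One Budget to Two

Top-1 deferral always has an optimal policy of width $2$. If $j^\star$ is a best entity for $x$, the score $2j^\star j-j^2$ is uniquely maximized at $j=j^\star$.

A small example already shows that two easy budgets can conflict. Take $k+1$ entities and let the input be a uniformly random pair of distinct entities $(j^\star,j^\circ)$. These have costs $0$ and $1$, and all others cost $1/2$. Top-$k$ deferral only needs to rank $j^\circ$ last, which again takes width $2$. A policy of width $d$ that is optimal at both budgets gives, after tie-breaking, $k+1$ points in $\mathbb R^{d+1}$ of which every two lie on distinct parallel supporting hyperplanes. Such a set has at most $2^{d+1}$ points (Danzer and Grünbaum, 1962). Hence $d\ge\log_2(k+1)-1$.

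The worst case is exponentially larger.

### 4.2 The Lower Bound

**Theorem 4.1 (Width Lower Bound).** *For every $\varepsilon\in(0,1)$ there are constants $D$ and $k_0$ with the following property. For every $k\ge k_0$, there is a deferral problem with $2k$ entities and costs in $\{0,\frac12,1\}$ such that:*

1. *A policy of width $2$ is optimal at budget $1$, and a policy of width $D$ is optimal at budget $k$.*
2. *For every $1\le d\le k^{1-\varepsilon}$ and every $\pi\in\mathcal H_d$, with $s=k^{1-\varepsilon}/d$,*
$$
\mathbb P\big(\operatorname{pos}(\pi,X)\le s\ \text{ and }\ \Delta_k(\pi,X)\le s\big)\le k^{-\varepsilon/18}.
$$

The proof is in Appendices A.2–A.4. The entities are points on a sphere, and a query specifies a constant number of thin slabs. Membership in the optimal committee alternates several times across each slab. We show that a narrow policy can reproduce these alternations only by keeping its scores in the slab close, on average, to its selection threshold. The effects of different slabs multiply. The best entity lies in all the slabs, so its score is forced too close to the threshold for it to be ranked near the top.

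**Remark 1.** The obstruction comes from using a single linear output layer. A system that selects $k$ entities with one policy and reranks them with a second solves both budgets with total width $D+2$.

### 4.3 Matching Upper Bounds

**Theorem 4.2 (Width Upper Bounds).** *Consider any deferral problem with $N$ entities, and budgets smaller than $N$.*

1. *Some policy of width $2k$ is optimal at all budgets $1,\dots,k$.*
2. *If a policy of width $D$ is optimal at budget $k_1<k_2$, then some policy of width $(D+2)(2(k_2-k_1)+1)$ is optimal at all budgets $k_1,\dots,k_2$.*
3. *If a policy of width $D$ is optimal at budget $k$, then for every integer $s\ge1$ there are two policies of width $(D+3)\lceil N/s\rceil$ with the following properties. Almost surely, the first has $\Delta_k=0$ and $\operatorname{pos}\le s$, and the second has $\operatorname{pos}=1$ and $\Delta_k\le s$.*

We prove this in Appendix A.5. Part 1 is the classical moment-curve construction. Part 3 shows that both alternatives in Theorem 4.1 are nearly tight. At any width $D+3\le d\le k$, a policy can be exact on either criterion while keeping the other at $O(Dk/d)$.

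For a general pair of budgets, the worst-case width is governed by their difference.

**Corollary 4.3 (Any Two Budgets).** *Let $\varepsilon,D,k_0$ be as in Theorem 4.1. Let $1\le k_1<k_2$, and suppose $k=k_2-k_1+1\ge k_0$. There is a problem on which each of the two budgets has an optimal policy of width $D+1$, while the least width of a policy optimal at both lies between $k^{1-\varepsilon}$ and $10k$.*

With $2k$ entities and constant $D$, the exponent in Theorem 4.1 cannot be raised to $1$.

**Lemma 4.4 (The Exponent Is Below One).** *Suppose that the optimal sets at two budgets are unique, and that each budget has an optimal policy of width $D$. Then some policy of width $O_D(N^{1-1/(D+1)}\log^3N)$ is optimal at both.*

The proofs are in Appendices A.6 and A.7.

### 4.4 Consequences for Consistency

One might hope to remove $\mathcal U_\Phi$ from (1) by designing a better surrogate, at least when the class contains an optimal policy for each budget of interest. This is impossible even for classes far wider than either budget requires.

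**Corollary 4.5 (No Gap-Free Bound).** *In the problem of Theorem 4.1, let $D\le d\le k^{1-\varepsilon}$. Then $\inf_{\mathcal H_d}\mathcal R_1=\inf_{\mathcal H_d}\mathcal R_k=0$, but every $\pi\in\mathcal H_d$ satisfies*
$$
2\,\mathcal R_1(\pi)+\frac{d}{k^{1-\varepsilon}}\,\mathcal R_k(\pi)\ge1-k^{-\varepsilon/18}.
\tag{2}
$$
*Consequently, let $\mathcal E$ be any objective with a finite infimum on $\mathcal H_d$. There is no function $G$, continuous at $0$ with $G(0)=0$, such that*
$$
\max\{\mathcal R_1(\pi),\mathcal R_k(\pi)\}\le G\Big(\mathcal E(\pi)-\inf_{\mathcal H_d}\mathcal E\Big)
\quad\text{for all }\pi\in\mathcal H_d.
$$

The proof is in Appendix A.6. The objective need not be convex, and both $\mathcal E$ and $G$ may depend on the distribution.

## 5 Top-$k(x)$: Adapting the Budget Does Not Close the Gap

The Top-$k(x)$ rule consults a prefix of the policy's ordering, whose length $\hat k(x)$ depends on the query. In our construction, the smallest error among the consulted entities is $0$ if the prefix contains the best entity, and at least $1/2$ otherwise. This is the best-expert metric $d_{\min}$ of Montreuil et al. (2025). A sufficiently wide policy attains error $0$ with one consultation while remaining optimal at budget $k$.

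**Corollary 5.1 (Cardinality Lower Bound).** *In the problem of Theorem 4.1, let $\pi\in\mathcal H_d$ with $1\le d\le k^{1-\varepsilon}$, and let $\hat k$ be any cardinality function. If the selected prefix contains the best entity with probability $p$, then*
$$
\mathbb E\,\hat k(X)+\mathcal R_k(\pi)\ge\big(p-k^{-\varepsilon/18}\big)\frac{k^{1-\varepsilon}}{d}.
$$

The proof is in Appendix A.6. The cardinality function is unrestricted and may know which entity is best.

## 6 Conclusion

Optimal committees are nested, but representing two of them with one score can raise the required width from a constant to nearly the difference between their sizes. For budgets $1$ and $k$, we determined the resulting trade-off up to a factor $O(k^\varepsilon)$. Neither a different surrogate nor an adaptive cardinality avoids it.

The result is asymptotic and concerns large pools of experts. The proof gives $D=\exp(O(\varepsilon^{-2}\log(2/\varepsilon)))$ and a large $k_0$. We do not know whether pools much larger than $k$ can force width $\Omega(k)$ with a fixed $D$.

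## A Appendix

### A.1 Notation and Useful Lemmas

We write $[k]=\{1,\dots,k\}$. Products of vectors are coordinatewise, $\mathbf 1_B$ is the indicator vector of $B$, and $\nu V=\{\nu f:f\in V\}$.

**Lemma A.1 (Centering).** *Let $\pi\in\mathcal H_d$ and $1\le k<N$. There is a subspace of dimension at most $d+2$, containing $\mathbf 1$ and $(j)_{j\le N}$, that contains for every $x$ a vector $f$ with the following properties. Its coordinates are distinct and ordered as $\pi$ orders the entities. It is positive on $\Pi_k(x)$ and negative elsewhere.*

*Proof.* Add a small multiple of $(j)_{j\le N}$ to break ties. Then subtract a constant lying strictly between the $k$th and $(k+1)$st scores. ∎

Call a subspace *$\alpha$-incoherent* if its orthogonal projector $P$ satisfies $P_{jj}\le\alpha$ for all $j$. The rows of $P$ then have Euclidean norm at most $\sqrt\alpha$, and all its entries have absolute value at most $\alpha$. Every $g$ in the subspace satisfies $g=Pg$, so
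$$
\|g\|_\infty\le\alpha\|g\|_1.
\tag{3}
$$

**Lemma A.2 (Cohen et al., 2015, Lemma 1).** *For every subspace $V\subseteq\mathbb R^k$ and every $\alpha>0$, there is $\nu\in[0,1]^k$ such that $\nu V$ is $\alpha$-incoherent and at most $\dim(V)/\alpha$ coordinates of $\nu$ differ from $1$.*

### A.2 The Construction for Theorem 4.1

**Parameters.** Let $r$ be the smallest even integer with $r\ge16/\varepsilon$, so that $16<r\le18/\varepsilon$. Set
$$
m=r^3,\qquad \theta=k^{-2/r},\qquad \sigma=\theta^{1/r},\qquad w=\sigma^3.
$$
Then $\theta^r=k^{-2}$, $w^r=\theta^3$ and $k^{-\varepsilon}\le\theta^8$. Throughout, $k$ is sufficiently large in terms of $r$ alone, and $C_r$ denotes constants that depend only on $r$.

**Points.** Fix unit vectors $y_1,\dots,y_k\in\mathbb R^m$, each at distance at least $\sigma$ from the span of any $r-1$ others.

To see that they exist, draw them independently and uniformly. A uniform unit vector is within $\sigma$ of a fixed $r$-dimensional subspace with probability at most $C_r\sigma^{m-r}$. Indeed, the corresponding cone in the unit ball lies in the product of a unit $r$-ball and an $(m-r)$-ball of radius $\sigma$. By a union bound, the required property fails with probability at most
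$$
C_rk^r\sigma^{m-r}=C_rk^{-r+2/r}<1.
$$

**The pattern in a slab.** Let $U_n$ be the Chebyshev polynomial of the second kind, defined by $U_n(\cos\varphi)=\sin((n+1)\varphi)/\sin\varphi$. Since $r$ is even, $U_r$ is even and is positive outside $(-1,1)$. Define
$$
\chi(z)=\operatorname{sign}U_r(z/w),\qquad h(z)=\chi(z)\,\mathbf 1\{|z|<w\}.
$$
We use the classical identity
$$
\int h(z)z^n\,dz=0\qquad(0\le n<r).
\tag{4}
$$
To verify it, substitute $z=w\cos\varphi$ to obtain
$$
\int h(z)U_n(z/w)\,dz=w\int_0^\pi\sin((n+1)\varphi)\operatorname{sign}\sin((r+1)\varphi)\,d\varphi.
$$
This vanishes for $n<r$, because the sine series of the square wave contains only frequencies that are multiples of $r+1$. The polynomials $U_0,\dots,U_{r-1}$ span all polynomials of degree below $r$, which gives (4).

**Inputs.** An input is a tuple $x=(j^\star,\xi_1,\dots,\xi_r)$. Under a reference measure $\mathbb Q$, the index $j^\star$ is uniform on $[k]$, the $\xi_l$ are standard Gaussian vectors in $\mathbb R^m$, and all are independent. Put
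$$
z_{lj}=\langle\xi_l,y_j\rangle,\qquad
B_l=\{j\in[k]:|z_{lj}|<w\},\qquad
a_j=\prod_{l=1}^r\chi(z_{lj}).
$$
We discard the null event on which some $a_j$ is zero. Note that $a_j=1$ for $j\notin\bigcup_lB_l$.

Let $\mathcal F$ be the event that $h(z_{lj^\star})=1$ for every $l$. By (4) with $n=0$, the set $\{h=1\}\subseteq[-1,1]$ has length $w$. The standard Gaussian density exceeds $1/5$ there, so
$$
\mathbb Q(\mathcal F)\ge(w/5)^r=5^{-r}\theta^3.
\tag{5}
$$
The input distribution is $\mathbb P=\mathbb Q(\,\cdot\mid\mathcal F)$. Under it, $a_{j^\star}=1$ and $j^\star$ belongs to every $B_l$.

**Costs.** Let $n(x)$ be the number of $j\in[k]$ with $a_j=-1$. Define
$$
S^\star(x)=\{j\in[k]:a_j=1\}\cup\{k+1,\dots,k+n(x)\}.
$$
This is a subset of $[2k]$ of size $k$, and it contains $j^\star$. Give cost $0$ to $j^\star$, cost $1/2$ to the other members of $S^\star(x)$, and cost $1$ to all remaining entities. The unique optimal sets at budgets $1$ and $k$ are $\{j^\star\}$ and $S^\star(x)$.

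**Proof of Theorem 4.1, part 1.** Budget $1$ was treated in Section 4.1. For budget $k$, use
$$
\pi(x,j)=
\begin{cases}
\prod_{l=1}^rU_r(\langle\xi_l,y_j\rangle/w),&j\le k,\\[2pt]
k+n(x)+\tfrac12-j,&j>k.
\end{cases}
$$
These scores are positive exactly on $S^\star(x)$. The first expression is a polynomial of degree at most $r^2$ in the $m$ coordinates of $y_j$, and the second is affine in $j$. The width is therefore at most
$$
D=\binom{r^3+r^2}{r^2}+2.
$$
This proves part 1. ∎

### A.3 Two Intermediate Lemmas

We split $h$ into a uniformly small part and a part whose values at the points $y_j$ obey a moment bound like that of independent random signs.

**Lemma A.3 (Decomposition).** *We can write $h=h_{\rm lo}+h_{\rm hi}$, where $\|h_{\rm lo}\|_\infty\le\theta$ and*
$$
|\mathbb E\,h_{\rm hi}(Z)|\le k^{-r/2}
$$
*for every Gaussian variable $Z$ with standard deviation at least $\sigma$.*

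*Proof.* Since $h$ is even, its Fourier transform is $\hat h(t)=\int h(z)\cos(tz)\,dz$. By (4), we may subtract from the cosine its Taylor polynomial of degree $r-1$. Hence
$$
|\hat h(t)|\le2w\min\{1,(w|t|)^r\}.
$$
Define
$$
h_{\rm lo}(z)=\frac1\pi\int_0^{\sigma^{-2}}\hat h(t)\cos(tz)\,dt,
\qquad h_{\rm hi}=h-h_{\rm lo}.
$$
As $w\sigma^{-2}=\sigma$, we have $\|h_{\rm lo}\|_\infty\le\sigma^{r+1}\le\theta$.

If $Z$ has mean $b$ and standard deviation $\tau\ge\sigma$, Fourier inversion gives
$$
\mathbb E\,h_{\rm hi}(Z)=\frac1\pi\int_{\sigma^{-2}}^\infty\hat h(t)\cos(tb)\,e^{-\tau^2t^2/2}\,dt.
$$
Its absolute value is at most
$$
\int_{\sigma^{-2}}^\infty e^{-\sigma^2t^2/2}\,dt\le e^{-1/(2\sigma^2)}.
$$
Since $\sigma^{-2}=k^{4/r^2}$, this is at most $k^{-r/2}$ for large $k$. ∎

**Lemma A.4 (Moment Bound).** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $H_j=h_{\rm hi}(\langle\xi,y_j\rangle)$. For every $c\in\mathbb R^k$,*
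$$
\mathbb E\langle c,H\rangle^r\le(2r)^r\|c\|_2^r.
$$

*Proof.* We have $|H_j|\le2$. Expand the power as a sum over tuples $(j_1,\dots,j_r)$.

Suppose that an index $j$ occurs exactly once in a tuple. Condition on the projection of $\xi$ onto the span of the other vectors in that tuple. This fixes the other factors. By the choice of the points, $\langle\xi,y_j\rangle$ remains Gaussian with standard deviation at least $\sigma$. By Lemma A.3, all such tuples together contribute at most
$$
2^{r-1}k^{-r/2}\|c\|_1^r\le2^{r-1}\|c\|_2^r.
$$

In every other tuple, equality of indices partitions the $r$ positions into blocks of size at least two. There are at most $(r/2)^r$ such partitions. Each contributes at most
$$
2^r\prod_{\text{blocks }I}\ \sum_j|c_j|^{|I|}\le2^r\|c\|_2^r.
$$
The total is at most $(2^{r-1}+r^r)\|c\|_2^r\le(2r)^r\|c\|_2^r$. ∎

### A.4 Proof of Theorem 4.1, Part 2

Fix $\pi\in\mathcal H_d$. Let $V\subseteq\mathbb R^k$ be the subspace of Lemma A.1, restricted to the first $k$ coordinates. It does not depend on $x$, and $\dim V\le3d$. Set $\alpha=3d/(\theta^4k)$. Since $s\ge1$ and $ds=k^{1-\varepsilon}\le\theta^8k$,
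$$
\alpha\le\alpha s\le3\theta^4.
\tag{6}
$$

**Step 1: Reweighting after each slab.** Apply Lemma A.2 to $V$ to obtain $\nu_1$, and set $\omega_1=\nu_1$. For $l<r$, apply it to $\omega_l\mathbf 1_{B_l}V$ to obtain $\nu_{l+1}$, and set
$$
\omega_{l+1}=\nu_{l+1}\,\omega_l\,\mathbf 1_{B_l}.
$$
We fix one choice of $\nu_l$ for each of the finitely many values of $(B_1,\dots,B_{l-1})$. Each $\nu_l$ differs from $1$ in at most $\theta^4k$ coordinates. Each space $\omega_lV$ is $\alpha$-incoherent, and its projector $P_l$ depends only on $\xi_1,\dots,\xi_{l-1}$.

**Step 2: A likely event.** Define vectors $a^{(l)},H^{(l)}\in\mathbb R^k$ by
$$
a^{(l)}_j=\prod_{l'\ne l}\chi(z_{l'j}),\qquad H^{(l)}_j=h_{\rm hi}(z_{lj}).
$$
Let $\mathcal G$ be the event that the following hold for every $l\le r$:

- (a) $\nu_l(j^\star)=1$.
- (b) $\|P(a^{(l)}H^{(l)})\|_\infty\le\theta$ for both $P=P_1$ and $P=P_l$.

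Under $\mathbb Q$, the index $j^\star$ is uniform and independent of the weights. Thus (a) fails for some $l$ with probability at most $r\theta^4$.

For (b), condition on all $\xi_{l'}$ with $l'\ne l$. This fixes $P$ and $a^{(l)}$. Each coordinate of $P(a^{(l)}H^{(l)})$ then has the form $\langle c,H^{(l)}\rangle$ with $\|c\|_2\le\sqrt\alpha\le2\theta^2$. By Lemma A.4 and Markov's inequality, its absolute value exceeds $\theta$ with probability at most
$$
(4r\theta)^r=(4r)^rk^{-2}.
$$
There are at most $2rk$ such coordinates, and $1/k\le\theta^4$. Hence $\mathbb Q(\mathcal G^c)\le C_r\theta^4$. By (5), for large $k$,
$$
\mathbb P(\mathcal G^c)\le C_r\theta\le k^{-1/r}\le k^{-\varepsilon/18}.
$$

It remains to show that no $x\in\mathcal F\cap\mathcal G$ satisfies both $\operatorname{pos}(\pi,x)\le s$ and $\Delta_k(\pi,x)\le s$. Suppose that some $x$ does. Let $f\in V$ be its centered score vector from Lemma A.1, restricted to $[k]$. Since $s<k$, entity $j^\star$ is selected, so $f_{j^\star}>0$.

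Let $M=\{j\in[k]:\operatorname{sign}f_j\ne a_j\}$. This set lies in the symmetric difference of $\Pi_k(x)$ and $S^\star(x)$. Exchanging a member of $S^\star(x)$ for a non-member costs at least $1/2$, so
$$
|M|\le4\Delta_k(\pi,x)\le4s.
\tag{7}
$$

**Step 3: Each slab carries little of the score.** We claim that for every $l\le r$, and for both $g=\omega_1f$ and $g=\omega_lf$,
$$
\|g\mathbf 1_{B_l}\|_1\le3\theta\|g\|_1.
\tag{8}
$$
The weights are nonnegative, so $a_jg_j=|g_j|$ for $j\notin M$. Therefore
$$
\|g\mathbf 1_{B_l}\|_1\le\langle a\mathbf 1_{B_l},g\rangle+2\|g\mathbf 1_M\|_1.
$$
By (3), (6) and (7), the last term is at most $8s\alpha\|g\|_1\le24\theta^4\|g\|_1\le\theta\|g\|_1$.

For the first term, the $j$th coordinate of $a\mathbf 1_{B_l}$ equals $a_j^{(l)}h(z_{lj})$. Let $P$ be $P_1$ or $P_l$ according to the choice of $g$, so that $Pg=g$. By (b) and Lemma A.3,
$$
\langle a\mathbf 1_{B_l},g\rangle
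=\langle P(a^{(l)}H^{(l)}),g\rangle+\sum_ja_j^{(l)}h_{\rm lo}(z_{lj})\,g_j
\le2\theta\|g\|_1.
$$
This proves (8).

**Step 4: The score of the best entity is small.** For $l<r$, inequality (8) gives
$$
\|\omega_{l+1}f\|_1\le\|\omega_lf\mathbf 1_{B_l}\|_1\le3\theta\|\omega_lf\|_1.
$$
Entity $j^\star$ belongs to every $B_l$, so (a) implies $\omega_r(j^\star)=1$. Applying (8) once more,
$$
f_{j^\star}\le\|\omega_rf\mathbf 1_{B_r}\|_1\le(3\theta)^r\|\omega_1f\|_1=3^rk^{-2}\|\omega_1f\|_1.
\tag{9}
$$

**Step 5: A highly ranked entity has a large score.** Let $J=\{j\in[k]:f_j>f_{j^\star}\}$, so that $|J|<s$. If $j$ lies outside $M\cup J\cup\bigcup_lB_l$, then $a_j=1$ and $0<f_j\le f_{j^\star}$. Using (8) on each $B_l$ and (3) on $M\cup J$, we obtain
$$
\|\omega_1f\|_1\le(3r\theta+5s\alpha)\|\omega_1f\|_1+kf_{j^\star}.
$$
By (6), the coefficient in parentheses is at most $1/2$ for large $k$. Thus $\|\omega_1f\|_1\le2kf_{j^\star}$.

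Substituting into (9) and dividing by $f_{j^\star}>0$ gives $1\le2\cdot3^r/k$. This is false for large $k$, which completes the proof. ∎

### A.5 Proof of Theorem 4.2

Each construction depends on $x$ only through the orderings of the costs and of the given scores. It can therefore be chosen to take finitely many values, and is measurable. In parts 2 and 3, let $b$ be the centered score vector of the given policy, and let $V$ be the subspace of Lemma A.1, so that $\dim V\le D+2$. The number $\eta>0$ is always chosen sufficiently small.

**Part 1.** Let $S$ be an optimal set of size $k$. By interpolation, choose a polynomial $q$ of degree below $k$ whose values rank $S$ from cheapest to most expensive. The scores
$$
-\prod_{i\in S}(j-i)^2+\eta q(j)
$$
put $S$ first, in that order. After dropping the constant term, they lie in the span of $j,j^2,\dots,j^{2k}$.

**Part 2.** Let $W$ consist of the $k_2-k_1$ cheapest entities outside $\Pi_{k_1}(x)$. Let $q$ be a polynomial of degree below $|W|$ that ranks $W$ from cheapest to most expensive. Use the scores
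$$
b_j\prod_{i\in W}(j-i)^2+\eta q(j).
$$
The first term is positive on $\Pi_{k_1}(x)$, zero on $W$, and negative elsewhere. Every prefix of length between $k_1$ and $k_2$ is therefore optimal. Since $\mathbf 1\in V$, the scores lie in the span of the products of $V$ with polynomials of degree at most $2|W|$. This span has dimension at most $(D+2)(2|W|+1)$.

**Part 3.** Partition $\mathcal A$ into $\lceil N/s\rceil$ fixed blocks of size at most $s$. The optimal set $S=\{j:b_j>0\}$ contains an entity $j^\star$ of minimum cost. Let $B$ be its block.

The first policy uses the scores $b\mathbf 1_B+\eta b\mathbf 1_{B^c}$. They are positive exactly on $S$, and only members of $B$ can precede $j^\star$. Thus $\Delta_k=0$ and $\operatorname{pos}\le s$.

The second policy uses $N^2-(j-j^\star)^2$ on $B$ and $\eta b_j$ elsewhere. It ranks $j^\star$ first and is positive exactly on $B\cup S$. Its top $k$ therefore include at most $s$ entities outside $S$, so $\Delta_k\le s$.

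On each block, both policies take values in the restriction of $V+\operatorname{span}\{(j^2)_j\}$. Their widths are at most $(D+3)\lceil N/s\rceil$. ∎

### A.6 Proofs of the Corollaries

**Corollary 4.3.** Add $k_1-1$ entities of cost $0$ to the problem of Theorem 4.1. The unique optimal sets at budgets $k_1$ and $k_2$ consist of the new entities together with $\{j^\star\}$ and $S^\star(x)$, respectively. One extra feature puts the new entities first, so widths $3$ and $D+1$ suffice separately.

A policy optimal at both budgets restricts to a policy that is optimal at budgets $1$ and $k$ on the original entities. By Theorem 4.1, its width exceeds $k^{1-\varepsilon}$. Part 2 of Theorem 4.2, applied to the policy of width $3$, gives width $5(2k-1)\le10k$. ∎

**Corollary 4.5.** Part 1 of Theorem 4.1 gives the two infima. Part 2 and Markov's inequality give
$$
1-k^{-\varepsilon/18}\le\mathbb P(\operatorname{pos}>1)+\mathbb P(\Delta_k>s)\le2\mathcal R_1(\pi)+\mathcal R_k(\pi)/s,
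$$
which is (2). If $G$ existed, both excess risks would tend to zero along a minimizing sequence for $\mathcal E$. This contradicts (2). ∎

**Corollary 5.1.** Theorem 4.1 and Markov's inequality give
$$
\mathbb P(\operatorname{pos}\le s)\le k^{-\varepsilon/18}+\mathcal R_k(\pi)/s.
$$
The selected prefix contains $j^\star$ exactly when $\hat k\ge\operatorname{pos}$. Hence
$$
\mathbb E\,\hat k\ge s\,\mathbb P(\hat k\ge\operatorname{pos}>s)\ge s\big(p-k^{-\varepsilon/18}\big)-\mathcal R_k(\pi),
$$
as claimed. ∎

### A.7 Proof of Lemma 4.4

Consider one of the two policies. After tie-breaking, its selected sets are cut out by halfspaces from $N$ points in $\mathbb R^{D+1}$. There are $N^{O(D)}$ such sets. By Chazelle and Welzl (1989), the points can be ordered so that each of these sets is a union of $O_D(N^{1-1/(D+1)})$ intervals.

Split each interval into $O(\log N)$ disjoint dyadic intervals. Let $u_S$ be the indicator vector of the dyadic intervals used for $S$, and let $v_j$ indicate those containing $j$. Then $\langle u_S,v_j\rangle=\mathbf 1\{j\in S\}$ and
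$$
\|u_S\|_2^2\,\|v_j\|_2^2=O_D\big(N^{1-1/(D+1)}\log^2N\big).
$$
By the Johnson–Lindenstrauss lemma, inner products among $L$ unit vectors can be preserved to within $\delta$ in dimension $O(\delta^{-2}\log L)$. Thus all the indicators can be approximated to within $1/5$ with width $O_D(N^{1-1/(D+1)}\log^3N)$.

Add the approximations obtained for the two budgets. The optimal sets are unique and hence nested. The sum is within $2/5$ of $2$ on the smaller set, of $1$ on the rest of the larger set, and of $0$ elsewhere. The resulting policy is optimal at both budgets. ∎
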